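# Noise Cost: Which Aggregates of Smoothed Teachers Are Smoothed Policies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free policy adaptation builds a student from Gaussian-smoothed teachers and then certifies it with a separate analysis. We ask when the student is *itself* a smoothed policy, so that existing certificates apply unchanged. The noise cost of an aggregation rule is the least $t$ such that teachers smoothed at scale $\sigma$ always give a student smoothed at scale $\sigma/\sqrt t$. We determine all rules of finite cost, for any number of teachers and without regularity assumptions. They are the polynomials satisfying a positivity condition on their Newton polyhedra. This class lies strictly between the polynomials computable by finite and by unrestricted Bernoulli factories. The possible finite costs are exactly $\{0,1\}\cup[2,\infty)$. For quantile smoothing, a monotone rule preserves smoothing only if it ignores all teachers but one. Finally, we determine up to absolute constants the cost of approximating two-teacher log-sum-exp aggregation, jointly in its sharpness and the accuracy.

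## 1 Introduction

Randomized smoothing certifies the actions and cumulative reward of a policy in deep reinforcement learning (DRL) [2–4]. These certificates need only one structural fact: the policy is the Gaussian smoothing of some base policy. Zhao et al. [1] introduced CAST, which combines smoothed teachers through a weighted log-sum-exp for discrete actions and a mixture quantile for continuous actions. They derive new certificates for the student and observe that it benefits from its teachers' smoothing.

This suggests a more basic question: *which aggregation rules produce a student that is again a smoothed policy, and at what noise level?* For such a rule, no new certificate is needed. For any other rule, some students cannot be reproduced by any smoothed network, however it is trained. Answering the question involves *three challenges*.

**First, both the rule and the student's base policy are arbitrary.** Ruling out particular constructions is therefore insufficient.

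**Second, undoing smoothing does not preserve positivity.** The student's base policy must take admissible values. This is delicate when several teachers approach the ends of their range at different rates.

**Third, quantile smoothing is nonlinear.** Even averaging needs a separate argument.

Our contributions are as follows:

- We classify all rules of finite noise cost (Thm. 1).
- We find the set of all costs, the rules of cost at most two, and the exact cost of every one-variable quadratic (Thm. 2).
- We prove that monotone rules preserving quantile smoothing use a single teacher (Thm. 3).
- We give matching bounds for approximating log-sum-exp aggregation by one smoothed function (Thm. 4).

## 2 Related Work

Our question is related to smoothed ensembles, Bernoulli factories, and positivity of polynomials. Smoothed ensembles average base models before smoothing [6, 7], or certify a router or aggregator separately [8, 1]. Adaptive smoothing shows that inverse variances add under composition [9]. These works analyze specific constructions and do not characterize the rules that preserve smoothing. Bernoulli factories turn coins of unknown biases $p$ into a coin of bias $F(p)$. The computable functions are known for one coin [10] and for several [11], and factories with boundedly many tosses are studied in [12]. A finite factory gives finite noise cost, but Sec. 6 shows that the converse fails. Pólya's theorem with zeros [13] describes the polynomials with nonnegative Bernstein expansions on a simplex through their terms at each face. Our criterion is similar in form, but it disregards all terms off the compact faces of the Newton polyhedron. The idea of classifying functions that operate on a class of transforms goes back to [14].

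## 3 Preliminaries

We choose units so that the teachers' smoothing scale is $\sigma=1$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\Phi$ is the standard Gaussian CDF.

**Gaussian smoothing.** For bounded measurable $h$ and $t>0$, let
$$H_th(s):=\mathbb E\,h(s+Z/\sqrt t),\qquad \mathcal G_t:=\{H_th:0\le h\le1\}.$$
The function $H_th$ extends to an entire function and determines $h$ almost everywhere. The semigroup property gives $\mathcal G_t\subseteq\mathcal G_{t'}$ for $t\le t'$. Weak-* compactness gives $\mathcal G_t=\bigcap_{t'>t}\mathcal G_{t'}$.

**Quantile smoothing.** For measurable $h:\mathbb R^d\to\mathbb R$ and $\alpha\in(0,1)$, the quantile-smoothed action [5] is
$$q_{t,\alpha}h(s):=\inf\{c:H_t\mathbf 1[h\le c](s)\ge\alpha\}.$$

**Negatively correlated Gaussians.** For $t>1$, put $\rho:=1/(t-1)$. For an integer $k\le t$, let $X_1,\dots,X_k$ be jointly Gaussian standard vectors with $\operatorname{Cov}(X_i,X_j)=-\rho I$ for $i\ne j$. Their joint covariance lies between $(1-(k-1)\rho)I$ and $(1+\rho)I$.

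**Lemma 1** (Gaussian Hölder bounds [15, Thm. 1])**.** *Let $k<t$, let $u_j:\mathbb R^d\to[0,1]$ be measurable, and put $A=\prod_j\mathbb Eu_j(Z)$. Then*
$$A^{1/(1-(k-1)\rho)}\le\mathbb E\prod_{j=1}^ku_j(X_j)\le A^{1/(1+\rho)}.$$

The cited theorem bounds the expectation by $\prod_j(\mathbb Eu_j^r)^{1/r}$, from above if the covariance is at most $rI$ and from below if it is at least $rI$. Lem. 1 follows by comparing $u_j^r$ with $u_j$.

**Lemma 2** (Borell's inequality [16], [17, Thm. 1.2])**.** *Let $t\ge2$, and let $J_t(a):=\mathbb P[X_1\le\Phi^{-1}(a),\,X_2\le\Phi^{-1}(a)]$, computed in dimension one. If $u:\mathbb R^d\to[0,1]$ has $\mathbb Eu(Z)=a$, then $\mathbb E\,u(X_1)u(X_2)\ge J_t(a)$. Equality holds for indicators of half-spaces.*

At $t=2$ this is the elementary bound $\max\{0,2a-1\}$.

## 4 Aggregation Rules and Their Noise Cost

### 4.1 Rules for Discrete Action Spaces

A *teacher* is a function $g_i=H_1f_i$ with $f_i:\mathbb R^d\to[0,1]$, such as a normalized action value or an action probability. We exclude $g_i\equiv0$ and $g_i\equiv1$, so $0<g_i<1$. A *rule* is any function $F:(0,1)^N\to[0,1]$, and its *student* is $F(g)=F(g_1,\dots,g_N)$. This covers state-dependent weights: the margin scores of CAST are smoothed functions, so its aggregated value is a rule in $2N$ variables.

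**Definition 1** (Noise cost)**.** With $\inf\emptyset=\infty$,
$$\kappa(F):=\inf\{t>0:F(g)\in\mathcal G_t\text{ for every }d\text{ and all teachers }g\}.$$

The infimum is attained when it is positive and finite. Suppose the student's action probabilities are given by rules of cost at most $t$ that sum to one. Then their base functions sum to one almost everywhere. The student is thus a stochastic base policy run on observations with noise scale $\sigma/\sqrt t$. Action certificates for smoothed policies [2] and the cumulative reward certificate of [4] apply at that scale.

**Leading coefficients.** A *face* consists of a nonempty $S\subseteq[N]$ and a choice $x_i\in\{p_i,1-p_i\}$ for each $i\in S$. With $y=(p_i)_{i\notin S}$, expand a polynomial as
$$F=\sum_{\gamma\in\mathbb N^S}c_\gamma(y)\,x^\gamma.$$
A nonzero $c_\gamma$ is *leading* if, for some $\omega\in(0,\infty)^S$, the exponent $\gamma$ minimizes $\langle\omega,\cdot\rangle$ among exponents with nonzero coefficient. Ties are allowed. Equivalently, $\gamma$ lies on a compact face of the Newton polyhedron.

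**Definition 2** (Newton positivity)**.** A polynomial in no variables is *Newton-positive* if it is a positive constant. A polynomial in $N\ge1$ variables is *Newton-positive* if it is positive on $(0,1)^N$ and, at every face, all its leading coefficients are Newton-positive.

### 4.2 Rules for Continuous Action Spaces

Here the teachers are action coordinates $a_i=q_{1,\alpha}\mu_i$, and a rule is a function $F:\mathbb R^N\to\mathbb R$. It *preserves quantile smoothing* if every student $F(a_1,\dots,a_N)$ agrees almost everywhere with some $q_{t,\alpha'}h$. We allow $t$, $\alpha'$ and $h$ to depend on the teachers.

## 5 Representing the Student as a Smoothed Policy

### 5.1 Exact Representation

**Theorem 1** (Classification)**.** *A nonconstant rule $F$ has finite noise cost if and only if it is a polynomial and both $F$ and $1-F$ are Newton-positive. In that case $\kappa(F)\ge\deg F$.*

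For $N=1$, the condition says that $F$ is a polynomial mapping $(0,1)$ into $(0,1)$. For every $N$, it includes all polynomials mapping the closed cube into $(0,1)$.

**Theorem 2** (Exact costs)**.**

1. *Constant rules have cost $0$, other affine rules have cost $1$, and all remaining rules have cost at least $2$.*
2. *Let $F$ be a rule of degree two, and let $F^\flat$ be the symmetric bi-affine form with $F^\flat(p,p)=F(p)$. Then $\kappa(F)=2$ if and only if $0\le F^\flat(u,v)\le1$ for all $u,v\in\{0,1\}^N$.*
3. *For a rule $F(p)=c_0+c_1p+c_2p^2$ with $c_2>0$, the cost $\kappa(F)=\kappa(1-F)$ is the infimum of the $t\ge2$ such that $c_0+c_1a+c_2J_t(a)\ge0$ for all $a\in[0,1]$.*
4. *For $1\le c<2$, the rule $2c\,p(1-p)$ has cost $1-\sec(\pi/c)$. Hence the set of finite costs is $\{0,1\}\cup[2,\infty)$.*

**Theorem 3** (Quantile smoothing)**.** *A coordinatewise nondecreasing rule that preserves quantile smoothing depends on at most one teacher.*

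Conversely, a continuous nondecreasing function of one teacher preserves quantile smoothing, because it commutes with quantiles.

At a high level, rapidly oscillating teachers force a rule of finite cost to be a polynomial. The only possible base function for its student is then a signed combination of correlations between the teachers at $X_1,X_2,\dots$. Exponential teachers isolate each leading coefficient, which gives necessity in Thm. 1. Lem. 1 shows that the other coefficients are negligible near a face, which gives sufficiency. For one-variable quadratics, Lem. 2 identifies the worst teacher. Thm. 3 follows from the sign patterns available to analytic functions. The full proofs are in Appx. A–C.

### 5.2 Approximate Representation

Since log-sum-exp is not a polynomial, we next allow an error. Let
$$\mathrm{LSE}_\lambda(p,q):=\tfrac1\lambda\log\tfrac{e^{\lambda p}+e^{\lambda q}}2,\qquad \mathrm{LSE}_\infty:=\max.$$
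Let $\kappa_{\eta,R}(F)$ be the infimum of the $t$ such that every student of $F$ is uniformly within $\eta$ of some $H_th$ with $|h|\le R$. Unlike Def. 1, this allows the student a wider base range than the teachers.

**Theorem 4** (Cost of log-sum-exp)**.** *For $1\le\lambda\le\infty$ and $64\le R\le1/\eta$, with absolute implied constants,*
$$\kappa_{\eta,R}(\mathrm{LSE}_\lambda)=\Theta\!\left(\frac{\lambda^2\log^2\!\big(1+\frac1{\lambda\eta}\big)}{\log(1/\eta)}\right).$$
*For $\lambda=\infty$, the numerator is read as $\eta^{-2}$.*

In particular, the cost is $\Theta(\lambda^2\log(1/\eta))$ when $\eta\le\lambda^{-2}$. Intuitively, accuracy $\eta$ requires frequencies up to $\lambda\log(1+1/(\lambda\eta))$, while smoothing suppresses those beyond $\sqrt{t\log(1/\eta)}$. The upper bound combines the trigonometric approximation idea of [18] with the Poisson estimator [19]. The full proof is in Appx. D.

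## 6 Examples

**CAST students.** Take two teachers and two actions, with $s\in\mathbb R$. Let the first action have base values $(1\pm\sin s)/2$, one sign for each teacher, and let the second have value $1/2$. The margins coincide, so CAST assigns equal weights. By (D.1), its aggregated value for the first action has Fourier coefficients that decay only exponentially. By (A.2), this value is not the Gaussian smoothing of any bounded function at any scale. For continuous actions, Thm. 3 excludes the mixture quantile with fixed positive weights, and even the plain average. These facts do not contradict the certificates of [1], which use no such representation.

**An optimal margin gate.** For values $p,q$ and margin scores $u,v$, let $F=wp+(1-w)q$ with $w=(1+u-v)/2$. Thm. 2(2) gives $\kappa(F)=2$, the least possible for a non-affine rule.

**Finite cost without a finite factory.** Let $F=(p^2+q^4-pq^3)/2$. A finite factory computes a nonnegative combination of products $p^i(1-p)^jq^k(1-q)^l$. In such a combination, every monomial that is minimal under divisibility has a positive coefficient. The monomial $pq^3$ violates this.

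Nevertheless $\kappa(F)\le20$. To see this, apply Lem. 4 of Appx. A with $t=20$. Let $a,b$ be the Gaussian means of the two base functions and put $M=\max\{a^2,b^4\}$. Lem. 1 gives
$$\Lambda(pq^3)\le(M^{5/4})^{19/20}=M^{19/16}\le\Lambda(p^2)+\Lambda(q^4),$$
so $0\le\Lambda(F)\le1$.

**A factory without finite cost.** The rule $F=(p^2-pq+q^2)/2$ satisfies $(p^2+q^2)/4\le F\le1/2$, so it has a Bernoulli factory by [11, Thm. 3.2]. Its $pq$ coefficient is leading at the origin and negative. Hence $\kappa(F)=\infty$.

## 7 Conclusion

We classified the rules whose students are Gaussian-smoothed, and showed that monotone rules cannot combine teachers while preserving quantile smoothing. Exact costs for general polynomials remain undetermined, since the sufficiency proof of Thm. 1 uses compactness.

## A Proofs for the Classification

### A.1 The Student's Base Function

The first lemma is the classical sufficiency of a weighted Gaussian sample mean.

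**Lemma 3** (Combining samples)**.** *Let $t_1,\dots,t_k>0$, let $t\ge\sum_jt_j$, and let $\Psi$ be bounded and measurable. Then*
$$\mathbb E\,\Psi\big(s+Z_1/\sqrt{t_1},\dots,s+Z_k/\sqrt{t_k}\big)=H_th(s),\qquad h(y):=\mathbb E\,\Psi(y+\xi_1,\dots,y+\xi_k),$$
*where $\xi$ is centered Gaussian with $\operatorname{Cov}(\xi_i,\xi_j)=(\mathbf 1[i=j]/t_i-1/t)I$.*

*Proof.* The covariance is positive semidefinite by Cauchy–Schwarz. For $Z$ independent of $\xi$, the vectors $\xi_j+Z/\sqrt t$ are independent with covariances $I/t_j$. □

Call a polynomial $F$ *$t$-positive* if, for every $d$ and all teachers, $F(g)=H_th$ for some bounded $h\ge0$. By Lem. 3, this property persists as $t$ increases. Also by Lem. 3, the product of a $t$-positive and a $t'$-positive polynomial is $(t+t')$-positive.

For $t>1$ and measurable $f:\mathbb R^d\to[0,1]^N$, define a linear functional on polynomials of degree at most $t$ by
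$$\Lambda_{t,f}(\ell_1\cdots\ell_k):=\mathbb E\prod_{j=1}^k\ell_j(f(X_j))\qquad(\ell_j\text{ affine},\ k\le t).\tag{A.1}$$
It is well defined because the $X_j$ are exchangeable and the right side is multilinear.

**Lemma 4** (Positivity test)**.** *Let $t>1$ and $\deg F\le t$. Then $F$ is $t$-positive if and only if $\Lambda_{t,f}(F)\ge0$ for all $d$ and $f$. Likewise, $F(g)\in\mathcal G_t$ for all teachers if and only if $0\le\Lambda_{t,f}(F)\le1$ for all $d$ and $f$.*

*Proof.* Apply Lem. 3 with $t_j=1$ to each monomial. This gives $F(H_1f)=H_th$, where
$$h(y)=\Lambda_{t,f_y}(F),\qquad f_y(x):=f\big(y+\sqrt{1-1/t}\,x\big).$$
Each $\xi_j$ has a density and translation is continuous in $L^1_{\rm loc}$, so $h$ is continuous. Since the base function is unique almost everywhere, each required bound must hold for $h$ at every $y$. The tuple $f_0$ is arbitrary as $f$ varies. Tuples with a coordinate almost everywhere $0$ or almost everywhere $1$ are covered by taking limits of $\varepsilon+(1-2\varepsilon)f$. □

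### A.2 Rules of Finite Cost Are Polynomials

If $h:\mathbb R\to[-R,R]$, then for every frequency $\nu$,
$$\limsup_{T\to\infty}\left|\frac1{2T}\int_{-T}^TH_th(s)e^{-i\nu s}\,ds\right|\le Re^{-\nu^2/(2t)}.\tag{A.2}$$
Indeed, translating $h$ by $z$ multiplies $\int_{-T}^Th(s)e^{-i\nu s}ds$ by $e^{i\nu z}$, up to an error of at most $2R|z|$. Averaging over $z=Z/\sqrt t$ gives (A.2).

**Lemma 5** (Degree bound)**.** *If $F(g)\in\mathcal G_t$ for all teachers on $\mathbb R$, then $F$ is a polynomial of degree at most $t$.*

*Proof.* Fix $a\in(0,1)^N$ and $b\in\mathbb R^N$ with $|b_i|<\min\{a_i,1-a_i\}$. Put $\varphi(z)=F(a+zb)$. The base functions $f(s)=a+b\cos\theta s$ give the student $\varphi(r\cos\theta s)$, where $r=e^{-\theta^2/2}$.

This student is analytic, and $r\cos\theta s$ is locally invertible near its zeros. Hence $\varphi$ is analytic at $0$. Since $a$ and the direction of $b$ are arbitrary, $F$ is analytic along every segment of the open cube.

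As $\theta\to\infty$, the student's Fourier coefficient at frequency $k\theta$ is
$$\frac{\varphi^{(k)}(0)}{k!}\Big(\frac r2\Big)^k+O(r^{k+1}).$$
By (A.2), its modulus is at most $r^{k^2/t}$. If $k>t$, then $k^2/t>k$, so $\varphi^{(k)}(0)=0$.

Thus $F$ is a polynomial of degree at most $t$ on every segment. Lagrange interpolation in each coordinate shows that $F$ is a polynomial. Restriction to a generic line bounds its total degree. □

### A.3 Restatement and Proof of Thm. 1

**Thm. 1.** *A nonconstant rule has finite cost exactly when it is a polynomial with $F$ and $1-F$ Newton-positive, and then $\kappa(F)\ge\deg F$.*

*Proof.* By Lems. 4 and 5, it suffices to show that a nonzero polynomial is $t$-positive for some $t$ if and only if it is Newton-positive. Both directions use induction on $N$, and the case $N=0$ is immediate.

*Necessity.* Let $F\ne0$ be $t$-positive. We may take $t>\max\{1,\deg F\}$. The teachers $g_i(s)=\Phi(s_i)$ map $\mathbb R^N$ onto the open cube. Their student is $H_th$ with $h\ge0$ not almost everywhere zero. Hence $F>0$ on the open cube.

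Fix a face and a leading coefficient $c_{\gamma^*}$ with weight $\omega$, and put $\mu=\langle\omega,\gamma^*\rangle$. Let $f'$ be any tuple on $\mathbb R^{d'}$ for the variables $y$. Define $f$ on $\mathbb R^S\times\mathbb R^{d'}$ by $y(f(s,s'))=f'(s')$ and
$$x_i(f(s,s'))=\min\{1,\varepsilon^{\omega_i}z_ie^{\theta s_i}\},\qquad \log z_i=\theta^2\Big(\rho\gamma_i^*-\frac{1+\rho}2\Big).$$
Different coordinates of the Gaussian vectors are independent, so
$$\Lambda_{t,f}(x^\gamma c_\gamma)=\Lambda_{t,f}(x^\gamma)\,\Lambda_{t,f'}(c_\gamma).$$
In each coordinate, a sum of $k$ of the $X_j$ has variance $(1+\rho)k-\rho k^2$. Monotone convergence therefore gives
$$\lim_{\varepsilon\to0}\varepsilon^{-\langle\omega,\gamma\rangle}\Lambda_{t,f}(x^\gamma)=\prod_{i\in S}z_i^{\gamma_i}e^{\theta^2((1+\rho)\gamma_i-\rho\gamma_i^2)/2}=e^{\theta^2\rho(\|\gamma^*\|_2^2-\|\gamma-\gamma^*\|_2^2)/2}.$$
Divide the inequality $\Lambda_{t,f}(F)\ge0$ by $\varepsilon^\mu$ and let $\varepsilon\to0$. We obtain
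$$\sum_{\langle\omega,\gamma\rangle=\mu}e^{-\theta^2\rho\|\gamma-\gamma^*\|_2^2/2}\,\Lambda_{t,f'}(c_\gamma)\ge0.$$
Letting $\theta\to\infty$ yields $\Lambda_{t,f'}(c_{\gamma^*})\ge0$. Thus $c_{\gamma^*}$ is $t$-positive, and it is Newton-positive by induction.

*Sufficiency.* Let $B(p)=\prod_ip_i(1-p_i)$. We prove a stronger statement: if $F$ is Newton-positive and $m=\deg F+1$, then $F-\varepsilon B^m$ is $t$-positive for some $\varepsilon>0$ and some $t$.

Suppose not. For every large integer $n$, Lem. 4 gives a tuple $f^{(n)}$ such that $\Lambda_n:=\Lambda_{n,f^{(n)}}$ satisfies
$$\Lambda_n(F)<\Lambda_n(B^m)/n.\tag{A.3}$$
After a small perturbation, $a^{(n)}:=\mathbb Ef^{(n)}(Z)$ lies in the open cube. For each fixed product $W$ of factors $p_i$ and $1-p_i$, Lem. 1 gives
$$\Lambda_n(W)=W(a^{(n)})^{1+o(1)}.\tag{A.4}$$
If a subsequence of $a^{(n)}$ converges to an interior point $a$, then $\Lambda_n(F)\to F(a)>0$ along it. This contradicts (A.3).

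Otherwise, put $\ell_i^{(n)}=-\log\min\{a_i^{(n)},1-a_i^{(n)}\}$, so that $L_n:=\max_i\ell_i^{(n)}\to\infty$. Pass to a subsequence on which the endpoint of $[0,1]$ nearest to each $a_i^{(n)}$ is fixed and $\ell_i^{(n)}/L_n\to\omega_i\in[0,1]$. The set $S=\{i:\omega_i>0\}$ is nonempty. Expand $F$ at the face where, for $i\in S$, $x_i$ is the distance from $p_i$ to that endpoint. Let $\mu=\min\{\langle\omega,\gamma\rangle:c_\gamma\ne0\}$. Then $\mu\le\deg F<m$.

Consider a nonzero $c_\gamma$ with $\langle\omega,\gamma\rangle=\mu$. It is leading, hence Newton-positive in fewer variables. Write $B_y=\prod_{i\notin S}p_i(1-p_i)$. By induction and the product property, there are $\varepsilon_\gamma>0$ and $m_\gamma$ such that $x^\gamma(c_\gamma-\varepsilon_\gamma B_y^{m_\gamma})$ is $n$-positive for large $n$. Since $B_y(a^{(n)})=e^{-o(L_n)}$, (A.4) gives
$$\Lambda_n(x^\gamma c_\gamma)\ge\varepsilon_\gamma\Lambda_n(x^\gamma B_y^{m_\gamma})=e^{-(\mu+o(1))L_n}.$$

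Every other nonzero $c_\gamma$ has $\langle\omega,\gamma\rangle>\mu$. Since $0\le\Lambda_n(x^\gamma y^\beta)\le\Lambda_n(x^\gamma)$ for each monomial $y^\beta$, there is a constant $C_F$ with
$$|\Lambda_n(x^\gamma c_\gamma)|\le C_F\,\Lambda_n(x^\gamma)=e^{-(\langle\omega,\gamma\rangle+o(1))L_n}.$$
Summing over $\gamma$ gives $\Lambda_n(F)\ge e^{-(\mu+o(1))L_n}$. On the other hand, (A.4) gives $\Lambda_n(B^m)\le e^{-(m-o(1))L_n}$. Since $\mu<m$, this contradicts (A.3). □

## B Proofs for Exact Costs

*Proof of Thm. 2.* (1) Constants lie in every $\mathcal G_t$. An affine rule satisfies $F(H_1f)=H_1(F\circ f)$. The lower bounds follow from Lem. 5.

(2) At $t=2$ we have $X_2=-X_1$, so $\Lambda_{2,f}(F)=\mathbb EF^\flat(f(Z),f(-Z))$. By bi-affinity, the bounds at pairs of vertices imply $0\le\Lambda_{2,f}(F)\le1$. Conversely, take $f=u$ on the positive half-line and $f=v$ on the negative half-line. Then $\Lambda_{2,f}(F)=F^\flat(u,v)$. Apply Lem. 4.

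(3) With $a=\mathbb Ef(Z)$,
$$\Lambda_{t,f}(F)=c_0+c_1a+c_2\,\mathbb Ef(X_1)f(X_2).$$
The last expectation is at most $a$, so $\Lambda_{t,f}(F)\le(1-a)F(0)+aF(1)\le1$. By Lem. 2, the minimum of that expectation for fixed $a$ is $J_t(a)$. Apply Lem. 4.

(4) Apply (3) to $1-2cp(1-p)$. The condition becomes $2c\max_a(a-J_t(a))\le1$. For $t>2$,
$$J_t'(a)=2\Phi\Big(\Phi^{-1}(a)\sqrt{\tfrac{1+\rho}{1-\rho}}\Big),$$
so the maximum is at $a=1/2$. The same holds at $t=2$. The Gaussian quadrant formula gives $1-2J_t(1/2)=\arccos(-\rho)/\pi$. The condition is therefore $\rho\le-\cos(\pi/c)$, that is, $t\ge1-\sec(\pi/c)$. As $c$ ranges over $[1,2)$, this threshold ranges over $[2,\infty)$. □

## C Proofs for Quantile Smoothing

**Thm. 3.** *A nondecreasing rule that preserves quantile smoothing depends on at most one teacher.*

*Proof.* Fix $c\in\mathbb R$, indices $i\ne j$, and values $u<u'$ and $v<v'$. Work on $\mathbb R^2$. The base policy equal to $u$ for $s_1\le\Phi^{-1}(\alpha)$ and $u'$ otherwise has smoothed action $u$ for $s_1\le0$ and $u'$ otherwise. Use it as teacher $i$. Define teacher $j$ similarly from $v,v'$ and $s_2$, and let the other teachers be arbitrary constants. The student is then constant on each open quadrant.

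We claim that the student exceeds $c$ on an even number of quadrants. It equals some $q_{t,\alpha'}h$ almost everywhere, and
$$\{q_{t,\alpha'}h>c\}=\{G<0\},\qquad G:=H_t\mathbf 1[h\le c]-\alpha'.$$
If $G\equiv0$, the number is zero. Otherwise, write the entire function $G$ as $s_1^kG_1$ with $G_1(0,\cdot)\not\equiv0$. Then $G_1(0,s_2)\ne0$ for some positive and some negative $s_2$. In both the upper and lower half-planes, $G$ therefore changes sign across $s_1=0$ exactly when $k$ is odd. This proves the claim.

Put $\phi_c=\mathbf 1[F>c]$. By the claim, whether changing $a_i$ from $u$ to $u'$ changes $\phi_c$ does not depend on the other coordinates. So if $\phi_c$ depends on coordinate $i$, monotonicity gives values $u<u'$ such that $a_i=u$ forces $F\le c$ and $a_i=u'$ forces $F>c$.

Suppose $F$ depends on two coordinates. Then there are $i\ne j$ and $c\le c'$ such that $\phi_c$ depends on $i$ and $\phi_{c'}$ depends on $j$. Choose $a_i$ to force $F\le c$ and $a_j$ to force $F>c'$. This is a contradiction. □

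## D Proofs for Approximate Representation

Put $K=\lambda\log(1+1/(\lambda\eta))$ and $\ell=\log(1/\eta)$. Formulas for $\lambda=\infty$ are understood as limits. Since $K$ increases with $\lambda$, we have $\ell\le K\le1/\eta$. The inequality $(1+x)\log(1+x)\ge x$ gives $Ke^{K/\lambda}\ge1/\eta$. Also,
$$\mathrm{LSE}_\lambda(p,q)=\tfrac{p+q}2+\psi(p-q),\qquad\psi(u):=\tfrac1\lambda\log\cosh\tfrac{\lambda u}2.$$

**Thm. 4.** *For $1\le\lambda\le\infty$ and $64\le R\le1/\eta$, we have $\kappa_{\eta,R}(\mathrm{LSE}_\lambda)=\Theta(K^2/\ell)$.*

### D.1 Proof of the Lower Bound

Take $f_1,f_2=(1\pm\sin s)/2$. The student is $G(s)=1/2+\psi(b\sin s)$ with $b=e^{-1/2}$. The product formula for $\cosh$ gives
$$G(s)=\frac12+\frac1\lambda\sum_{j\ge0}\log\Big(1+\frac{\sin^2s}{\zeta_j^2}\Big),\qquad\zeta_j=\frac{(2j+1)\pi}{\lambda b}.$$
Up to a constant, the $j$-th summand is $\log|1-r_j^2e^{2is}|^2$, where $r_j=e^{-\operatorname{arsinh}\zeta_j}\ge e^{-\zeta_j}$. Hence the odd Fourier coefficients of $G$ vanish. For every $\lambda>0$ and $k\ge1$,
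$$-\widehat G(2k)=\frac1{\lambda k}\sum_{j\ge0}r_j^{2k}\ge\frac1{2\lambda k\sinh(2\pi k/(\lambda b))}.\tag{D.1}$$

Suppose $\|G-H_th\|_\infty\le\eta$ with $|h|\le R$. Assume first that $K\ge756$, and let $m=\lfloor K/756\rfloor$. The shifted Fejér kernel
$$V(s)=\sum_{|j|<4m}\Big(1-\frac{|j|}{4m}\Big)e^{-i(8m+j)s}$$
has mean modulus one. Its weights sum to $4m$, and those with even $j$ sum to $2m$. By (D.1) and $12\pi/b<63$, the mean of $GV$ has modulus at least
$$\frac1{6\lambda\sinh(63m/\lambda)}\ge\frac1{6\lambda\sinh(K/(12\lambda))}\ge\frac2{\lambda(e^{K/\lambda}-1)}=2\eta.$$
By (A.2), the averages of $V\cdot H_th$ over $[-T,T]$ have modulus asymptotically at most $4mRe^{-8m^2/t}$. Therefore $e^{8m^2/t}\le4mR/\eta\le\eta^{-3}$. This gives $t\ge8m^2/(3\ell)=\Omega(K^2/\ell)$.

If $K<756$, take $f_1=f_2=(1+\sin s)/2$ instead. The student's first Fourier coefficient has modulus $b/4\ge2\eta$. Then (A.2) gives $e^{1/(2t)}\le R/\eta\le\eta^{-2}$, so $t\ge1/(4\ell)=\Omega(K^2/\ell)$. □

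### D.2 Proof of the Upper Bound

Integrating the identity $\tanh z=\int_0^\infty\sin(zx)/\sinh(\pi x/2)\,dx$ gives
$$\psi(u)=\int_0^\infty(1-\cos ku)\,\nu(k)\,dk,\qquad\nu(k):=\frac1{\lambda k\sinh(\pi k/\lambda)}\le\frac{e^{-k/\lambda}}{k^2}.$$
The last bound uses $\sinh x\ge xe^{x/2}/2$. Frequencies above $4K$ contribute at most $e^{-4K/\lambda}/(2K)\le\eta/2$.

Let $n=\lceil64K^2/\ell\rceil$, so $n\ge64K\ge64\ell$. Let $D_j=(f_1-f_2)(s+Z_j)$, and let $M$ be an independent Poisson variable of mean $n$. Put
$$W_k:=1-\operatorname{Re}\prod_{j=1}^M(1+ikD_j/n).$$
Then $\mathbb EW_k=1-\cos ku$ for $u=g_1(s)-g_2(s)$. Define a function of the $4n$ points $s+Z_1,\dots,s+Z_{4n}$ by
$$\Psi:=\tfrac12(f_1+f_2)(s+Z_1)+\int_0^{4K}\mathbb E_M\big[\mathbf 1[M\le4n]\,W_k\big]\,\nu(k)\,dk.$$
Expanding the product for small $k$, and taking moduli for large $k$, gives
$$|W_k|\le\begin{cases}\cosh(kM/n)-1\le k^2e^{M/n},&k\le1,\\ 2(1+k^2/n^2)^{M/2},&k\ge1.\end{cases}\tag{D.2}$$

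*Error.* For $k\le4K\le n$, (D.2) gives $|W_k|\le2\min\{k^2,1\}\,2^{M/2}$. Moreover,
$$\mathbb E\big[\mathbf 1[M>4n]\,2^{M/2}\big]\le2^{-4n}\,\mathbb E\,2^{3M/2}\le e^{-0.9n}.$$
Since $\int_0^\infty\min\{k^2,1\}\nu(k)\,dk\le2$, truncating $M$ adds an error of at most $4e^{-0.9n}\le\eta/2$. Hence $\mathbb E\Psi$ is within $\eta$ of the student at every $s$.

*Range.* The function $\chi(k)=\log(1+k)+k/\lambda$ is concave, with $\chi(0)=0$ and $\chi(4K)\ge\log(Ke^{K/\lambda})\ge\ell$. For $k\le4K$, it follows that
$$\frac{2k^2}n\le\frac\ell2\cdot\frac k{4K}\le\frac{\chi(k)}2.$$
On the event $M\le4n$, (D.2) thus bounds $|W_k|$ by $e^4k^2$ for $k\le1$, and by $2\sqrt{1+k}\,e^{k/(2\lambda)}$ for $1\le k\le4K$. Therefore
$$|\Psi|\le1+e^4+2\int_1^\infty\frac{\sqrt{1+k}}{k^2}\,dk<64.$$
By Lem. 3, $\mathbb E\Psi=H_{4n}h(s)$ for some $h$ with $|h|\le64$. Since $4n=O(K^2/\ell)$, the proof is complete. □
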